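# Calibrating a Hierarchical Loss in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel's distribution-calibrated loss prices a hierarchical classification error by the frequencies of the labels involved, and its analysis relies on independent examples. We ask what remains when there is no distribution at all. A learner labels an arbitrary sequence, and its errors are priced by the label frequencies of the completed sequence, so every new example changes the price of past errors. We show that the problem is still learnable, and we determine its minimax regret on every taxonomy up to a universal constant. With $d$ leaves, $k$ experts and $m\ge\max\{d,\log k\}$ examples, the regret is of order $\sqrt{md}+\log d\,\sqrt{m\log k}+\Lambda_m$, where $\Lambda_m\le d\log m$ is the largest total length of the calibrated tree. A polynomial-time algorithm attains this rate. We then find all continuous, strictly monotonic frequency-based losses that can be learned in this way. Up to a constant factor, Dekel's loss is the only one of them that is symmetric and scale invariant.

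## 1 Introduction

In hierarchical classification, labels are arranged in a taxonomy, and some mistakes cost more than others. Counting edges is a poor way to set these costs, because the count reflects the habits of the taxonomy's editor. Dekel [6], following a suggestion of Paul Bennett, lets the data set them. The edge above a label gets the weight $\log(p(\text{parent})/p(\text{label}))$, where $p$ is the label distribution, and the loss is the weighted distance in the tree. In computational linguistics, the same quantity is known as the Jiang–Conrath distance [11]. Most of [6] is devoted to estimating the resulting risk from an independent sample without creating harmful dependencies.

Many collections are not independent samples of anything. Consider a music archive that must file each document on arrival. Its topics come in bursts, and a label such as VIVALDI may be rare for years and then become common. The natural way to calibrate the loss is by the contents of the finished archive. The cost of misfiling a document today then depends on what arrives tomorrow, and the past may say nothing about that. Can the archive still be filed nearly as well as the best of $k$ given classifiers would have filed it?

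There is reason for doubt. Our objective is a nonlinear function of the final confusion matrix. The general online theory of such objectives, due to Kotłowski et al. [12, 13], assumes i.i.d. data, and [13] exhibits an objective for which vanishing average regret is impossible without that assumption. Similar obstacles arise under constraints that are evaluated in hindsight [15]. Omniprediction [8, 10] handles a loss that is unknown during training, but it lets the user choose an action once the loss is known. Our learner must commit to its labels first.

Nevertheless, the answer is yes. For every taxonomy with $d$ leaves, we show that the minimax regret after $m$ examples is

$$\Theta\Big(\sqrt{md}\;+\;\log d\,\sqrt{m\log k}\;+\;\Lambda_m\Big).$$

The middle term is the cost of choosing among the classifiers. The first term is the cost of not knowing the frequencies, and the last is the cost of not knowing which labels will occur. Only $\Lambda_m$ depends on the shape of the tree, and it is absorbed by the first term once $m\ge d\log^2 d$. Unlike the bounds in [6], ours does not depend on the frequency of the rarest predicted label.

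We also show that this kind of learnability is exceptional. Consider all continuous, strictly monotonic losses that depend on the frequencies of the prediction, the truth, and their lowest common ancestor. We determine exactly which of them admit sublinear regret. The square of Dekel's loss does not, nor does its square root. Adding symmetry and scale invariance leaves Dekel's loss alone. Thus a loss that was chosen for its information-theoretic appeal is forced by an operational requirement.

Our starting point is a classical fact: the median of a weighted tree does not depend on the edge weights [7]. In hierarchical classification this describes the Bayes classifier [17], and asymmetric versions appear in [16]. We combine it with the standard minimax approach to controlling many regrets at once [1, 2, 5, 14], using the second-order inequality of [4]. Applied edge by edge, these tools give a bound at least linear in $d$. The sharp rate comes from writing the loss as an integral over cuts of the taxonomy. Shallow cuts are few, deep cuts carry few examples, and the two effects balance at depth $\log d$. The matching lower bound uses a family of distributions, available in every tree, on which the loss is exactly affine in its parameters.

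Sec. 2 defines the problem. Sec. 3 gives the algorithm and Sec. 4 the matching lower bound. Sec. 5 characterizes the learnable losses, and Sec. 6 concludes.

## 2 Problem Setting

Our notation mostly follows [6]. A taxonomy $\mathcal T$ is a rooted tree on a finite label set $\mathcal U$, with root ALL and parent function $\pi$. We write $\tau(v)$ for the set of descendants of $v$, including $v$, and $\lambda(u,y)$ for the lowest common ancestor. The set of leaves is $\mathcal Y$, and $d=|\mathcal Y|\ge2$. Merging a label with its only child changes none of the losses in this paper. We therefore assume that every internal label has at least two children, so $|\mathcal U|<2d$. We identify each $v\ne\text{ALL}$ with the edge from $v$ to $\pi(v)$. Logarithms are natural, and the constants in $O,\Omega,\Theta$ are universal.

For a distribution $p$ on $\mathcal Y$, let $p(v)$ be the total mass of the leaves in $\tau(v)$. When $p(y)>0$, the calibrated loss of predicting $u$ is

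$$\ell_p(u,y)=2\log p(\lambda(u,y))-\log p(u)-\log p(y), \tag{1}$$

which is infinite if $p(u)=0$. Let $\delta_v(u,y)$ be $1$ if exactly one of $u,y$ lies in $\tau(v)$, and $0$ otherwise. If $p(u)>0$, then

$$\ell_p(u,y)=\sum_{v:\,p(v)>0}w_p(v)\,\delta_v(u,y),\qquad w_p(v)=\log\frac{p(\pi(v))}{p(v)},$$

where the sum is over edges. A distribution in place of a label denotes an expectation.

Learning takes $m$ rounds, with $m$ known in advance. In round $i$, each expert $f\in\{1,\dots,k\}$ suggests a label $u_{f,i}\in\mathcal U$, for instance the output of a fixed classifier on the $i$th document. The learner chooses a distribution $\mu_i$ on $\mathcal U$ and then sees the leaf $y_i$. Suggestions and leaves are arbitrary. We add an expert $0$ that always suggests ALL, so that some expert has finite loss. At the end, $p$ is set to the empirical distribution of $y_1,\dots,y_m$, and the *regret* is

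$$\sum_{i=1}^m\ell_p(\mu_i,y_i)-\min_{0\le f\le k}\sum_{i=1}^m\ell_p(u_{f,i},y_i).$$

Let $V_m(\mathcal T,k)$ be the infimum over learners of the worst-case regret.

The *length* of the calibrated tree is $\Lambda(p)=\sum_{v:p(v)>0}w_p(v)$. Let $\Lambda_m$ be its maximum over empirical distributions of $m$ leaves. For $m\ge d$,

$$d-1\le\Lambda_m\le d\log m. \tag{2}$$

The upper bound holds because each observed leaf is within distance $\log m$ of the root. For the lower bound, take any positive $p$. By convexity, the edges below a label with $b$ children have total weight at least $b\log b\ge b-1$, and the numbers $b-1$ sum to $d-1$.

## 3 A Learning Algorithm for the Hindsight-Calibrated Loss

We first show that the edges of a tree never make conflicting demands on the learner. For use in Sec. 5, we allow asymmetric errors. Given $\kappa\ge1$, let $\delta^\kappa_v(u,y)$ equal $\kappa\,\delta_v(u,y)$ if $u\in\tau(v)$, and $\delta_v(u,y)$ otherwise.

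**Lemma 1.** *Let $A\subseteq\mathcal U$ contain ALL and be closed under $\pi$. For any labels $u_0,\dots,u_k$ and coefficients $\theta_{v,f}\ge0$, there is a distribution $\mu$ on $A$ such that*

$$\sum_{v\in A\setminus\{\text{ALL}\}}\ \sum_{f=0}^k\theta_{v,f}\big(\delta^\kappa_v(\mu,y)-\delta^\kappa_v(u_f,y)\big)\le0\qquad\text{for all }y\in\mathcal Y. \tag{3}$$

*Proof.* Fix a distribution $\nu$ on $\mathcal Y$. The set $\{v\in A:\nu(v)>\kappa/(1+\kappa)\}$ contains ALL and is closed under $\pi$. It has no two incomparable elements, since the threshold is at least $1/2$. Hence it is the path from the root to some $u\in A$.

For any label $u'$, the expectation $\delta^\kappa_v(u',\nu)$ equals $\kappa(1-\nu(v))$ if $u'\in\tau(v)$, and $\nu(v)$ otherwise. The label $u$ attains the smaller of these two values for every edge $v\in A$. So against every $\nu$, some $u\in A$ makes the expected left side of Eq. (3) nonpositive. Von Neumann's minimax theorem gives $\mu$. $\square$

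Next we group the edges. For $B\subseteq\mathcal U$, let $\bar B$ consist of ALL, the labels in $B$, and their ancestors. The *cut* below $B$ is

$$C(B)=\{v\notin\bar B:\pi(v)\in\bar B\}.$$

Its elements are pairwise incomparable, so $\sum_{v\in C(B)}\delta_v(u,y)\le2$.

Given $p$ and $t\ge0$, let $B_t$ be the set of lowest labels among those with $p(v)\ge e^{-t}$. Then

$$C(B_t)=\{v:p(v)<e^{-t}\le p(\pi(v))\}.$$

An edge of positive mass belongs to this cut for an interval of $t$ of length exactly $w_p(v)$. For an empirical $p$, that interval lies in $[0,J]$, where $J=\lceil\log m\rceil$.

Suppose that $j-1<t\le j$, and define

$$s_j=\min\{e^j,d\},\qquad n_j=m\min\{1,de^{1-j}\}.$$

The labels in $B_t$ have disjoint subtrees of mass at least $e^{-t}$, so $|B_t|\le s_j$. Each leaf under $C(B_t)$ has mass less than $e^{-t}$, so at most $n_j$ examples fall under $C(B_t)$.

The learner does not know $B_t$, so it hedges over all possibilities. Let $P_j$ be the law of a random subset of $\mathcal U$ that contains each label independently with probability $\rho_j=s_j/(2d)$. Let $q_0=1/2$, and let $q_f=1/(2k)$ for $f\ge1$. Set

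$$K_j=j+s_j\Big(2+\log\frac{2d}{s_j}\Big),\qquad K_{j,f}=K_j+\log\frac1{q_f},\qquad \eta_{j,f}=\min\Big\{\frac14,\sqrt{\frac{K_{j,f}}{n_j}}\Big\}.$$

Since $-\log(1-\rho_j)\le2\rho_j$, we have

$$2^{-j}q_fP_j(B)\ge e^{-K_{j,f}}\qquad\text{whenever }|B|\le s_j. \tag{4}$$

The algorithm, shown in Fig. 1, keeps counters $\hat L(v)$ and $L_f(v)$ for each edge. Write $\hat L(C)$ and $L_f(C)$ for their sums over a cut $C$. For $1\le j\le J$, with $C=C(B)$ and $\eta=\eta_{j,f}$, the counters define the weights

$$W(j,f,B)=2^{-j}q_fP_j(B)\exp\Big(\eta\big(\hat L(C)-L_f(C)\big)-2\eta^2\big(\hat L(C)+L_f(C)\big)\Big).$$

> INPUTS: a taxonomy $\mathcal T$ and the numbers $m,k$. All counters start at zero.
>
> For $i=1,\dots,m$:
>
> 1. Let $A_i$ consist of ALL, the leaves $y_1,\dots,y_{i-1}$, and their ancestors.
> 2. Set $\theta_{v,f}=\sum_j\sum_{B:\,v\in C(B)}\eta_{j,f}W(j,f,B)$.
> 3. Receive the suggestions $u_{f,i}$. Predict a distribution $\mu_i$ on $A_i$ that satisfies Eq. (3) with $A=A_i$ and $\kappa=1$.
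> 4. Receive $y_i$. For each edge $v\in A_i$, add $\delta_v(\mu_i,y_i)$ to $\hat L(v)$, and add $\delta_v(u_{f,i},y_i)$ to $L_f(v)$ for every $f$.

Figure 1: Learning with a loss that is calibrated in hindsight.

**Theorem 1.** *For $m\ge d$ and $k\ge2$, on every sequence, the algorithm's regret is at most*

$$\Lambda(p)+O\big(\sqrt{md}+\log d\,\sqrt{m\log k}\big).$$

*Proof.* We first show that the total weight never increases. Fix $(j,f,B)$, and let $a,b\in[0,2]$ be the increments of $\hat L(C)$ and $L_f(C)$ in one round. Put $z=\eta(a-b)$. Then $|z|\le1/2$ and $z^2\le2\eta^2(a+b)$, so the weight is multiplied by at most $e^{z-z^2}\le1+z$. The total weight therefore increases by at most the left side of Eq. (3), which is nonpositive. It starts below $1$, so every final weight is at most $1$.

Now fix $t\in(j-1,j]$, and abbreviate the final counter sums over $C(B_t)$ by $\hat L$ and $L_f$. Eq. (4) gives $\hat L-L_f\le K_{j,f}/\eta+2\eta(\hat L+L_f)$. Since $\eta\le1/4$, rearranging gives

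$$\hat L-L_f\le 2K_{j,f}/\eta_{j,f}+8\eta_{j,f}L_f. \tag{5}$$

Expert $0$ pays only for examples under the cut, so $L_0\le n_j$, and Eq. (5) gives

$$\hat L-L_0\le8K_{j,0}+10\sqrt{n_jK_{j,0}}.$$

Consider any expert $f$. If $L_f\le n_j$ and $K_{j,f}\le n_j/16$, then Eq. (5) gives $\hat L-L_f\le10\sqrt{n_jK_{j,f}}$. If either condition fails, then $L_0-L_f\le4\sqrt{n_jK_{j,f}}$, and we use the bound for expert $0$. In all cases,

$$\hat L(C(B_t))-L_f(C(B_t))\le8K_{j,0}+14\sqrt{n_jK_{j,f}}. \tag{6}$$

We next account for the rounds that the counters omit. Let $v$ be an edge with $p(v)>0$. While $v\notin A_i$, the learner predicts outside $\tau(v)$, and exactly one of those rounds has $y_i\in\tau(v)$. The learner never predicts a label of mass zero. Its total loss is therefore

$$\Lambda(p)+\sum_{v:\,p(v)>0}w_p(v)\hat L(v).$$

Expert $f$ loses at least $\sum_{v:p(v)>0}w_p(v)L_f(v)$, and edges of mass zero have zero counters. Integrating Eq. (6) over $t\in(0,J]$ bounds the regret against $f$ by

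$$\Lambda(p)+\sum_{j=1}^J\Big(8K_j+8\log2+14\sqrt{n_jK_j}+14\sqrt{n_j\log(2k)}\Big).$$

To evaluate the sum, write $r=|j-\log d|$.

- If $j\le\log d$, then $K_j\le de^{-r}(4+r)$ and $n_j\le m$.
- If $j>\log d$, then $K_j\le d(4+r)$ and $n_j\le me^{1-r}$.

In both cases $n_jK_j\le md\,e^{1-r}(4+r)$, so $\sum_j\sqrt{n_jK_j}=O(\sqrt{md})$. Likewise, $\sum_j\sqrt{n_j}=O(\sqrt m\log d)$. Finally, $\sum_{j\le J}(K_j+\log 2)=O(d\log^2(em/d))=O(\sqrt{md})$. $\square$

The sums in step 2 have exponentially many terms, but they can be computed by a recursion in the style of Helmbold and Schapire [9]. Fix $j$ and $f$. The exponential in $W$ is a product $\prod_{v\in C(B)}\omega_v$, where $\omega_v$ depends only on the counters of $v$. Let $\epsilon_v=(1-\rho_j)^{|\tau(v)|}$, and compute from the leaves upward

$$Z_v=\prod_cZ_c+\epsilon_v\Big(\omega_v-\prod_c\omega_c\Big),$$

where $c$ ranges over the children of $v$. The second term corrects for the event that $B$ misses $\tau(v)$, in which case $v$ takes the place of its children. The product of $Z_c$ over the children of ALL equals $\Psi=\sum_BP_j(B)\prod_{v\in C(B)}\omega_v$. Restricting this sum to the sets $B$ with $v\in C(B)$ gives $\omega_v\,\partial\Psi/\partial\omega_v$, and one backward pass computes all these derivatives. A round therefore takes $O(kd\log m)$ arithmetic operations, plus one linear program with $O(d)$ variables and constraints.

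## 4 Bounding the Regret from Below

All three terms in Thm. 1 are necessary, whatever the shape of the taxonomy. Our constructions use *padding rounds*, in which experts $1,\dots,k$ all suggest the correct leaf. These rounds cost those experts nothing, and they let us choose the final frequencies after the learner has acted.

**Theorem 2.** *For every taxonomy with $d\ge2$ leaves, every $k\ge2$, and every $m\ge\max\{d,\log k\}$,*

$$V_m(\mathcal T,k)=\Theta\big(\sqrt{md}+\log d\,\sqrt{m\log k}+\Lambda_m\big).$$

*Proof.* The upper bound is Thm. 1. Fix a learner whose worst-case regret $R$ is finite, and let $h=\lfloor d/2\rfloor$. We bound $R$ below by each term separately.

*The term $\Lambda_m$.* The learner cannot give positive probability to a label $u\notin A_i$. If it did, all the remaining examples could fall outside $\tau(u)$, and its loss would be infinite. Now present only padding rounds, with an empirical distribution $p$ that attains $\Lambda_m$. The learner pays $w_p(v)$ when the first example in $\tau(v)$ arrives. Hence $R\ge\Lambda_m$.

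*The term $\log d\,\sqrt{m\log k}$.* Let $n=\lfloor m/d\rfloor$, and fix a distribution $p$ that gives each leaf $n$ or $n+1$ of the $m$ examples. Number the leaves in depth-first order, and pair leaf $j$ with leaf $j+h$ for $j\le h$. The lowest common ancestor of a pair has more than $d/2$ leaves below it, so the distance within the pair is at least $2\log(d/4)$. The distance between distinct leaves is also at least $\log4$, because $(a+b)^2\ge4ab$. A weighted average of these two bounds shows that it is at least $\frac23\log d$.

Devote $n$ rounds to each pair, drawing $y_i$ independently and uniformly from the pair, and then pad to $p$. There are $m_0=hn\ge m/6$ random rounds. Let $D_i$ be the distance within the pair used in round $i$. By the triangle inequality, the learner's expected loss is at least $\frac12\sum_iD_i$.

Split the random rounds into $b=\min\{\lfloor\log_2k\rfloor,m_0\}=\Omega(\log k)$ nearly equal blocks. In each block, an expert suggests either the first leaf of the current pair throughout, or the second leaf throughout. All $2^b$ combinations are represented. In each block, the best expert loses $\frac12\sum D_i-\frac12|\sum\sigma_iD_i|$, where the $\sigma_i$ are independent uniform signs. Khintchine's inequality gives

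$$R=\Omega\big(b\,\log d\,\sqrt{m_0/b}\big)=\Omega\big(\log d\,\sqrt{m\log k}\big).$$

*The term $\sqrt{md}$.* If $m<2d$, this follows from $R\ge\Lambda_m$ and Eq. (2). Otherwise let $n=\lfloor m/(2d)\rfloor\ge1$. Choose $h$ disjoint pairs of leaves $(z_j,z'_j)$ so as to minimize the total number of edges on their connecting paths. These paths are edge-disjoint. Indeed, if two of them shared an edge, pairing the two endpoints on each side of that edge would reduce the total.

Spread $m-hn$ examples as evenly as possible over the leaves. Each leaf receives a *base count* between $n$ and $4n$. Given $\xi\in\{\pm1\}^h$, add $n$ examples to $z'_j$ if $\xi_j=1$, and to $z_j$ otherwise. Call the resulting distribution $p_\xi$.

The mass $p_\xi(v)$ depends on $\xi_j$ only if the edge $v$ lies on the $j$th path. Thus each mass depends on at most one sign. By Eq. (1), the tree metric

$$\bar\ell=\tfrac12\big(\ell_{p_\xi}+\ell_{p_{-\xi}}\big)$$

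is the same for all $\xi$.

Let $\lambda_j=\lambda(z_j,z'_j)$ and $D_j(\xi)=\ell_{p_\xi}(\lambda_j,z_j)$, and let $b$ now denote the base count of $z_j$. Replacing $\xi$ by $-\xi$ moves the count of $z_j$ between $b$ and $b+n$. The count of $\lambda_j$ is always at least $b+2n$, and it moves by at most $n$. Therefore

$$\xi_j\big(D_j(\xi)-D_j(-\xi)\big)\ge\log\frac{(b+n)(b+2n)}{b(b+3n)}\ge\log\frac{15}{14}. \tag{7}$$

Again devote $n$ rounds to each pair, with independent uniform labels from the pair. Expert 1 suggests $z_j$, and all the others suggest $\lambda_j$. Let $S_j$ be the number of occurrences of $z_j$ minus that of $z'_j$. Under $\ell_{p_\xi}$, the loss of expert 2 exceeds that of expert 1 by $\sum_jS_jD_j(\xi)$.

No base count has been exceeded, so the sequence can be padded to any $p_\xi$. Compare the learner with expert 1 after padding to $p_\xi$, and with expert 2 after padding to $p_{-\xi}$. Adding the two inequalities gives, for every $\xi$,

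$$2R\ge2X+\frac12\sum_jS_j\big(D_j(\xi)-D_j(-\xi)\big).$$

Here $X$ is the learner's $\bar\ell$-loss on the random rounds, minus the average $\bar\ell$-loss of experts 1 and 2. It does not depend on $\xi$. Both experts always suggest a label on the path within the current pair, so the triangle inequality gives $\mathbb E X\ge0$.

Choose $\xi_j$ to be the sign of $S_j$, apply Eq. (7), and take expectations. We obtain

$$R\ge\frac14\log\frac{15}{14}\,\sum_j\mathbb E|S_j|=\Omega(h\sqrt n)=\Omega(\sqrt{md}).\qquad\square$$

If $m\ge d\log^2d$, then $\Lambda_m\le d\log d+d\log(m/d)\le2\sqrt{md}$, so all taxonomies with $d$ leaves are equally hard up to a constant.

For comparison, suppose that $p$ were announced in advance. All finite losses lie in $[0,2\log m]$, so exponential weights [3] would give regret $O(\log m\,\sqrt{m\log k})$. With two experts and $m=d^2$, this is $O(d\log d)$, whereas calibrating in hindsight costs $\Theta(d^{3/2})$.

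## 5 Characterizing the Losses That Can Be Calibrated in Hindsight

Eq. (1) is one of many ways to turn frequencies into a loss. A *frequency loss* has the form

$$\ell^F_p(u,y)=F\big(p(u),\,p(y),\,p(\lambda(u,y))\big),$$

where $F$ is continuous on the set of possible triples,

$$\{(a,b,c)\in(0,1]^3:\ a+b\le c\ \text{ or }\ b\le a=c\},$$

and $F(b,b,b)=0$. We also require the strict monotonicity advocated in [6, Sec. 2]: for every taxonomy and positive $p$, if $u'\ne u$ lies on the path from $u$ to $y$, then $\ell^F_p(u',y)<\ell^F_p(u,y)$. In particular, every error has positive loss.

We use a deliberately weak notion of learnability, so that rare labels cannot be the reason for failure. Say that $F$ is *learnable in hindsight* if, for every taxonomy, every $k$, and every finite set $\mathcal P$ of positive rational distributions, regret at most $o(m)$ can be guaranteed on the sequences whose empirical distribution lies in $\mathcal P$. The learner may know $\mathcal P$.

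Even this weak notion forces all calibrations to agree on a best prediction. The two-phase argument below is of a familiar type [13, 15], and a related compatibility condition governs multi-group learning [18].

**Lemma 2.** *Let $F$ be learnable in hindsight. For every taxonomy and every distribution $\nu$ on its leaves, a single label minimizes $\ell^F_p(\cdot,\nu)$ for all positive $p$.*

*Proof.* Suppose not. Then each label $u$ is suboptimal under some positive $p_u$, which by continuity may be taken rational. Let $g>0$ be the smallest of the corresponding gaps, and let $\epsilon=\min_{u,y}p_u(y)$. Take $m$ divisible by all the denominators.

Draw the first $\epsilon m$ leaves independently from $\nu$, with one expert constantly suggesting each label. Then pad to $p_{u^*}$, where $u^*$ is chosen uniformly and independently. In each of the first $\epsilon m$ rounds, any prediction has expected loss at least $g/|\mathcal U|$ above that of the best label for $p_{u^*}$. The expected regret is thus at least $\epsilon gm/|\mathcal U|$, a contradiction. $\square$

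This condition determines $F$ up to one function and one number.

**Theorem 3.** *A frequency loss is learnable in hindsight if and only if*

$$F(a,b,c)=\kappa\big(\phi(c)-\phi(a)\big)+\big(\phi(c)-\phi(b)\big) \tag{8}$$

*for a constant $\kappa\ge1$ and a continuous, strictly increasing function $\phi$ on $(0,1]$.*

*Proof.* Suppose that Eq. (8) holds. Then

$$\ell_p^F=\sum_v\big(\phi(p(\pi(v)))-\phi(p(v))\big)\,\delta_v^\kappa.$$

Keep a weight $\theta_{v,f}$ for each of the $N$ edge–expert pairs, initially $1/N$, and predict by Lemma 1 with $A=\mathcal U$. After each round, multiply $\theta_{v,f}$ by $1+\eta r$, where

$$r=\big(\delta_v^\kappa(\mu_i,y_i)-\delta_v^\kappa(u_{f,i},y_i)\big)/\kappa\in[-1,1].$$

The total weight never increases. Take $\eta=\sqrt{(\log N)/m}$, which is at most $1/2$ for large $m$. The inequality $\log(1+z)\ge z-z^2$ then bounds the regret on each edge, against each expert, by $2\kappa\sqrt{m\log N}$. The edge weights are nonnegative and bounded on $\mathcal P$, so $F$ is learnable.

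Conversely, let $F$ be learnable. Write $G(b,c)=F(c,b,c)$ for the loss of predicting an ancestor of mass $c$ when the true leaf has mass $b$.

We apply Lemma 2 to a few small taxonomies. In each, the top named label $v$ is a child of the root, and every internal label has one extra unnamed leaf that absorbs its leftover mass. The distribution $\nu$ is supported on named leaves, and we specify it by unnormalized weights. By monotonicity, only named labels can be optimal.

We repeatedly use the following consequence of Lemma 2. Let $\nu_s$, $s>0$, be a family of distributions. Suppose that under each $p$, a fixed label is uniquely optimal for $s$ above some positive threshold and is not optimal below it. Then that threshold does not depend on $p$.

*Step 1: $G$ determines $F$.* Let $v$ have mass $c$ and children $y_1,y_2$ of masses $a,b$, where $a+b<c<1$. Give the two leaves weights $s$ and $1$. The losses of $y_1$, $y_2$ and $v$ are respectively

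$$F(a,b,c),\qquad sF(b,a,c),\qquad sG(a,c)+G(b,c).$$

Hence the threshold for $y_1$,

$$\kappa=\max\Big\{\frac{F(a,b,c)}{F(b,a,c)},\ \frac{F(a,b,c)-G(b,c)}{G(a,c)}\Big\},$$

is a constant. Taking $a=b$ shows that $\kappa\ge1$. We claim that

$$F(a,b,c)=\kappa G(a,c)+G(b,c). \tag{9}$$

Suppose that $\kappa>1$. Exchanging the two leaves shows that $y_2$ can be optimal only for $s\le1/\kappa$. So $y_2$ does not tie with $y_1$ at $s=\kappa$. The second term therefore attains the maximum, which gives Eq. (9).

Suppose that $\kappa=1$. Then $F(a,b,c)=F(b,a,c)\le G(a,c)+G(b,c)$ throughout. If the inequality is strict somewhere, then by continuity it is strict at a point with $a\ne b$. Add a third child $y_3$ of $v$, with mass $x<c-a-b$, and use the weights $(1,1,\epsilon)$.

At $\epsilon=0$, both $y_1$ and $y_2$ are strictly better than $v$, which is better than $y_3$. So for small $\epsilon>0$, only $y_1$ and $y_2$ can be optimal. Their losses differ by $\epsilon\big(F(a,x,c)-F(b,x,c)\big)$. This is nonzero, since monotonicity makes $F(\cdot,x,c)$ strictly decreasing on $(0,c-x)$. Swapping the masses $a$ and $b$ thus changes the unique optimal label, contrary to Lemma 2. This proves Eq. (9).

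*Step 2: $G$ is subadditive.* Return to the two-leaf taxonomy, and insert a label $u$ of mass $t$ between $y_1$ and $v$, where $a<t$ and $t+b<c$. Its loss is $sG(a,t)+\kappa G(t,c)+G(b,c)$. The threshold for $y_1$ becomes $\kappa\gamma$, where

$$\gamma=\max\Big\{1,\ \frac{G(a,c)-G(t,c)}{G(a,t)}\Big\}.$$

So $\gamma$ is a constant. If $\gamma>1$, then $G(a,c)=\gamma G(a,t)+G(t,c)$ for all $a<t<c<1$. For $a<a'<t<c$, expanding $G(a,c)$ first at $a'$ or first at $t$ gives

$$\gamma G(a,a')+\gamma G(a',t)+G(t,c)=\gamma^2G(a,a')+\gamma G(a',t)+G(t,c),$$

which is impossible. Hence $G(a,c)\le G(a,t)+G(t,c)$.

*Step 3: $G$ is additive.* For fixed $t$ and $c$, define

$$\Delta(a)=\frac{G(a,c)-G(a,t)}{G(t,c)}.$$

By monotonicity and Step 2, $0<\Delta(a)\le1$. Give $u$ a second named child $y_1'$ of mass $a'$, with $a+a'<t$. Put weights $s/2,s/2,1$ on $y_1,y_1',y_2$, and let $\bar\Delta=(\Delta(a)+\Delta(a'))/2$. Writing $L$ for the loss under these weights, Eq. (9) gives

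$$\begin{aligned}
L(y_1)-L(u)&=\tfrac s2(\kappa-1)G(a,t)+F(a,b,c)-F(t,b,c)>0,\\
L(v)-L(u)&=(s\bar\Delta-\kappa)\,G(t,c),\\
L(y_2)-L(v)&=(s\kappa-1)\,G(b,c).
\end{aligned}$$

Similarly, $L(y_1')>L(u)$. Since $\kappa/\bar\Delta\ge1$, the label $u$ is uniquely optimal for $s>\kappa/\bar\Delta$, and it is not optimal for smaller $s$. So $\bar\Delta$ equals a constant $\alpha>0$, independent of all the masses.

Taking $a=a'$ gives $\Delta(a')=\alpha$ for $a'<t/2$. Pairing an arbitrary $a<t$ with a small $a'$ then gives $\Delta(a)=\alpha$. Thus $G(a,c)=G(a,t)+\alpha G(t,c)$ for all $a<t<c<1$. Expanding in two orders, as in Step 2, gives $\alpha^2=\alpha$, so $\alpha=1$.

By continuity, additivity extends to $a\le t\le c\le1$, and Eq. (9) extends to $a+b\le c\le1$. The function $\phi(a)=-G(a,1)$ is continuous and strictly increasing, and $G(a,c)=\phi(c)-\phi(a)$. Eq. (8) follows on the whole domain. $\square$

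Two natural properties remove the remaining freedom. Call $F$ *symmetric* if confusing two leaves costs the same in either direction. Call it *scale invariant* if $F(ra,rb,rc)=F(a,b,c)$ for $0<r\le1$. Scale invariance says that adding documents about SPORTS does not change the price of an error within MUSIC.

**Theorem 4.** *A symmetric, scale-invariant frequency loss is learnable in hindsight if and only if it is a positive multiple of the loss in Eq. (1).*

*Proof.* The loss in Eq. (1) has the form of Eq. (8), with $\kappa=1$ and $\phi=\log$. Conversely, take $F$ as in Eq. (8), normalized so that $\phi(1)=0$. Symmetry forces $\kappa=1$. The identity $F(r,rb,r)=F(1,b,1)$ reads $\phi(rb)=\phi(r)+\phi(b)$. Since $\phi$ is continuous and strictly increasing, it is a positive multiple of the logarithm. $\square$

Learnability does most of the work here. For every continuous, strictly increasing $\psi$ with $\psi(0)=0$, the loss $\psi(\ell_p)$ is a symmetric, scale-invariant frequency loss. Unless $\psi$ is linear, it cannot be learned in hindsight. This excludes $\ell_p^2$, $\sqrt{\ell_p}$, and even the bounded loss $1-e^{-\ell_p}$.

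## 6 Discussion

The calibrated loss can be minimized without estimating it, even on sequences where estimation is impossible. The algorithm of Sec. 3 forms no estimate of $p$.

The learner does need the freedom to predict labels that no expert suggested. Let the root have two children, a label $v$ and a leaf, and let $v$ have three leaves $y_1,y_2,y_3$. For the first $m/16$ rounds, let the truth be $y_3$ while two experts suggest $y_1$ and $y_2$. Then pad so that these three leaves have frequencies $(1,2,1)/16$ or $(2,1,1)/16$, with equal probability. In each initial round, following either expert or predicting ALL costs at least $\frac12\log2$ more, in expectation, than the better expert pays. Every rule that only selects among the given classifiers therefore has linear regret. Falling back to $v$ beats both experts in those rounds under both endings. In [6], a general label protects against uncertainty about the instance. Here it also protects against uncertainty about the loss.

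Our results concern trees and single labels. In a taxonomy with multiple parents, the labels of mass above one half need not form a path, and the proof of Lemma 1 breaks down. We leave open which such taxonomies can be calibrated in hindsight, as well as the sharp rates for the other losses in Eq. (8).
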